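\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\counter}{T^{\operatorname{cb}}}

\title{A Short Proof of the Counterbalance Bound\\ for the Matrix Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Naumov, Rakhuba, Ryapolov and Samsonov on the underestimation probability of their \emph{Counterbalance} estimator. The original proof depends on an extremal theorem of Sz\'ekely and Bakirov for Gaussian quadratic forms. We obtain the required inequality from one integration by parts and a contraction argument. The case of large stable rank reduces to a one-line estimate, which also lowers its threshold from $7$ to $6$.
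\end{abstract}

\section{Introduction and problem setting}
\label{sec:intro}

In matrix-free computations, a matrix $A\in\rset^{m\times n}$ is known only through products of $A$ and $A^\top$ with vectors. A few such products readily bound $\norm{A}$ from below. An upper bound calls for random test vectors and may fail with some probability, which one wants to control without knowing the spectrum. For this purpose, Naumov, Rakhuba, Ryapolov and Samsonov \cite{nrrs} introduced the \emph{Counterbalance} estimator
\begin{equation}
\label{eq:estimator}
\counter(\theta,X)=\theta\sqrt{\frac{\norm{A^\top AX_1}^2}{\norm{AX_1}^2}+\norm{AX_2}^2}\,,
\qquad X=(X_1,X_2),
\end{equation}
where $\theta>1$ and $X_1,X_2\sim\mathcal{N}(0,\mathrm{I}_n)$ are independent. Their main result \cite[Theorem~3.3]{nrrs} bounds the underestimation probability $\prob{\counter(\theta,X)\le\norm{A}}$ and thereby tells the user how to choose $\theta$.

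The difficult ingredient of that result is quoted from \cite{sb}. It says that, below the mean, a convex combination of independent squared standard normal variables has no more lower-tail probability than a single square. The aim of this paper is to prove the whole theorem, including this ingredient, by elementary means. The contributions are the following.
\begin{itemize}
\item We prove the comparison with a single square directly (Lemma~\ref{lem:chi}(a)). We move all the weight to the largest coefficient and show that the derivative along this path is nonnegative, because its infimum $\ell$ over test functions satisfies $\ell\ge\kappa\ell$ with $\kappa<1$. Unimodality, the location of modes and the analysis of extremal weights are not needed.
\item For large stable rank, \cite{nrrs} groups the singular values greedily and applies the result of \cite{sb} to each group in turn. We remove this argument: the Chernoff bound used in the other case already gives a stronger conclusion.
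\item We shorten the remaining estimates. The power term needs no case distinction, and the Laplace transform bound follows from the Cauchy--Schwarz inequality.
\end{itemize}

\paragraph{Notations}
Throughout, $A\ne0$ has singular value decomposition $A=U\Sigma V^\top$, nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and stable rank $\rho=\sum_{i=1}^r\sigma_i^2/\sigma_1^2$. As in \cite{nrrs}, $\chi_k^2(t)$ is the chi-squared distribution function with $k$ degrees of freedom. The density of $\chi_1^2$ is $p(z)=e^{-z/2}/\sqrt{2\pi z}$. It is decreasing, so $\chi_1^2$ is concave on $[0,\infty)$.

\section{Literature review}
\label{sec:lit}

Randomized upper bounds on the spectral norm go back to Dixon \cite{dixon}; see \cite[Lemma~4.1]{hmt} for Gaussian test vectors. The closest work is \cite{nrrs}, which contains the only earlier proof of the Counterbalance bound known to us. From it we keep the reduction to three independent variables, the conditional use of Jensen's inequality for the power term, the Chernoff bound, and the idea of convolving two distribution bounds. All of these are proved below.

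Extremal probabilities of Gaussian quadratic forms were studied by Bakirov \cite{bakirov} and by Sz\'ekely and Bakirov \cite{sb}. The statement of Lemma~\ref{lem:chi}(a) is the part of \cite[Theorem~2]{sb} used in \cite{nrrs}. Roosta-Khorasani, Sz\'ekely and Ascher extended it to gamma variables \cite[Theorem~2]{rsa}. Their proof examines the extremal weights. It relies on the unimodality of gamma convolutions \cite[Theorem~4]{sb}, on analyticity of the densities, and on further lemmas about their modes. Ullah et al.\ \cite[Appendix~B.1]{ullah} report an error in \cite[Theorem~2]{sb} and its proof. Their counterexample lies above the mean, outside the range needed here, and our argument is independent of \cite{sb}.

The tools in our proof of Lemma~\ref{lem:chi}(a) are standard. Interpolation of the weights and smoothing by an exponential variable are used in \cite{rs,hallman}, where the sign of the derivative is again determined by a mode. The lower-tail majorization result of \cite{rs} requires gamma shape greater than one when there are three or more terms, so it does not apply to squared normal variables. Gaussian integration by parts is Stein's identity \cite{stein}; for recent uses of its exponential and gamma versions, see \cite{btt,brss}. The step that we have not seen elsewhere is the inequality \eqref{eq:contraction}, which bounds the derivative in terms of itself and so determines its sign.

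\section{Counterbalance estimator}
\label{sec:estimator}

Put
\[
a_i=\frac{\sigma_i^2}{\sigma_1^2},\qquad
\alpha=\sum_{i=2}^r a_i=\rho-1,\qquad
\beta=\sum_{i=2}^r a_i^2,\qquad
M=\min\{\alpha,1\}.
\]
For $i\ge2$ we have $a_i\le M$, so $0<\beta\le\alpha M$ whenever $\rho>1$. The vectors $\eta=V^\top X_1$ and $\xi=V^\top X_2$ are independent and standard normal. Hence
\[
Q=\frac{\eta_1^2+\sum_{i=2}^r a_i^2\eta_i^2}{\eta_1^2+\sum_{i=2}^r a_i\eta_i^2},
\qquad Z=\xi_1^2,\qquad R=\sum_{i=2}^r a_i\xi_i^2
\]
are independent. Since $\counter(\theta,X)^2=\theta^2\sigma_1^2(Q+Z+R)$ by \eqref{eq:estimator}, the underestimation probability equals
\begin{equation}
\label{eq:reduction}
P=\prob{Q+Z+R\le x},\qquad x=\theta^{-2}\in(0,1).
\end{equation}

\paragraph{Probabilistic bound for the power term}
For $\alpha>0$ and $0<\beta\le\alpha M$, let $G(t)=0$ if $t<0$, and
\[
G(t)=\chi_1^2\left(\frac{\alpha t-\beta\min\{t/M,1\}}{1-t}\right),\qquad 0\le t<1.
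\]
The numerator equals $\max\{(\alpha-\beta/M)t,\ \alpha t-\beta\}$. The argument of $\chi_1^2$ therefore vanishes at $0$ and is nondecreasing and Lipschitz on $[0,x]$. Consequently $G(0)=0$, and $G$ is nondecreasing and absolutely continuous on $[0,x]$.

\begin{lemma}
\label{lem:power}
If $\rho>1$, then $\prob{Q\le t}\le G(t)$ for all $t<1$.
\end{lemma}

\begin{proof}
We may assume $t\ge0$. Put $c=\min\{t/M,1\}$ and $Y=\sum_{i=2}^r a_i(t-ca_i)\eta_i^2$. Since $c\le1$, the event $Q\le t$ implies $(1-t)\eta_1^2\le Y$. Since $ca_i\le cM\le t$, we have $Y\ge0$. As $Y$ is independent of $\eta_1$, Jensen's inequality gives
\[
\prob{Q\le t}\le\PE\,\chi_1^2\left(\frac{Y}{1-t}\right)
\le\chi_1^2\left(\frac{\alpha t-c\beta}{1-t}\right)=G(t).\qedhere
\]
\end{proof}

\paragraph{Probabilistic bounds for the Gaussian probe}
The next lemma will be applied to both $R/\alpha$ and $(Z+R)/\rho$.

\begin{lemma}
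\label{lem:chi}
Let $S=\sum_{j=1}^N\lambda_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables, $\lambda_j>0$ and $\sum_j\lambda_j=1$. Then, for $0<t\le1$,
\begin{itemize}
\item[\textup{(a)}] $\prob{S\le t}\le\chi_1^2(t)$;
\item[\textup{(b)}] $\prob{S\le t}\le(te^{1-t})^{k/2}$ for every $k>0$ with $\sum_j\lambda_j^2\le1/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Relabel so that $\lambda_1$ is the largest weight. Let $\mathcal{F}$ be the set of continuous functions $\varphi:[0,\infty)\to[0,1]$ that vanish on $[1,\infty)$, and define
\[
L(\varphi)=\PE\bigl[(S-\xi_1^2)\varphi(S)\bigr],\qquad
\ell=\inf_{\varphi\in\mathcal{F}}L(\varphi)\ge-2.
\]

\medskip\noindent\emph{Step 1: $\ell\ge0$.}
For $\varphi\in\mathcal{F}$, consider the averages
\[
\psi_j(u)=\frac{1}{2\lambda_j}\int_u^\infty\varphi(y)\,e^{(u-y)/(2\lambda_j)}\,\rmd y.
\]
They again belong to $\mathcal{F}$, are continuously differentiable, and satisfy $\varphi=\psi_j-2\lambda_j\psi_j'$. Gaussian integration by parts in $\xi_i$, applied to $\xi_i\psi_j(S)$, reads
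$2\lambda_i\PE[\xi_i^2\psi_j'(S)]=\PE[(\xi_i^2-1)\psi_j(S)]$. Thus, for all $i$ and $j$,
\[
\PE\bigl[\xi_i^2\varphi(S)\bigr]
=\PE\,\psi_j(S)-\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)\PE\bigl[(1-\xi_i^2)\psi_j(S)\bigr].
\]
Subtract the case $i=1$ from the case $i=j$, multiply by $\lambda_j$, and sum over $j$. With $c_j=\lambda_j(1-\lambda_j/\lambda_1)\ge0$, we obtain
\begin{equation}
\label{eq:contraction}
L(\varphi)=\sum_j c_j\,\PE\bigl[(1-\xi_1^2)\psi_j(S)\bigr]
\ge\sum_j c_jL(\psi_j),
\end{equation}
where the inequality holds because $(1-S)\psi_j(S)\ge0$. Taking the infimum over $\varphi$ gives $\ell\ge\kappa\ell$ with $\kappa=\sum_jc_j<1$. Hence $\ell\ge0$.

\medskip\noindent\emph{Step 2: proof of \textup{(a)}.}
Let $S_\tau=(1-\tau)S+\tau\xi_1^2$. For $0\le\tau<1$, its weights are positive and sum to one, and the first is the largest, so Step~1 applies to $S_\tau$. For $\varphi\in\mathcal{F}$, Fubini's theorem and dominated convergence give
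\[
\frac{\rmd}{\rmd\tau}\int_0^1\varphi(t)\,\prob{S_\tau\le t}\,\rmd t
=\frac{\rmd}{\rmd\tau}\,\PE\int_{S_\tau}^\infty\varphi(t)\,\rmd t
=\frac{\PE\bigl[(S_\tau-\xi_1^2)\varphi(S_\tau)\bigr]}{1-\tau}\ge0.
\]
The differentiated function is continuous on $0\le\tau\le1$. Comparing its endpoint values, we get
$\int_0^1\varphi(t)\bigl(\chi_1^2(t)-\prob{S\le t}\bigr)\,\rmd t\ge0$.
Both distribution functions are continuous and $\varphi\in\mathcal{F}$ is arbitrary, so (a) follows.

\medskip\noindent\emph{Step 3: proof of \textup{(b)}.}
For $u\ge0$, the Cauchy--Schwarz inequality gives
\[
\sum_j\frac{\lambda_j}{1+u\lambda_j}\ge\frac{1}{\sum_j\lambda_j(1+u\lambda_j)}\ge\frac{1}{1+u/k}.
\]
Integrating over $u\in[0,s]$ and exponentiating, we get $\prod_j(1+s\lambda_j)\ge(1+s/k)^k$ for $s\ge0$. By Markov's inequality,
\[
\prob{S\le t}\le e^{st/2}\,\PE\,e^{-sS/2}
=e^{st/2}\prod_j(1+s\lambda_j)^{-1/2}\le e^{st/2}(1+s/k)^{-k/2}.
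\]
The choice $s=k(1/t-1)$ gives (b).
\end{proof}

\subsection{Bounding the underestimation probability}

To state the theorem, we recall two more functions from \cite{nrrs}. Let $H(v)=0$ for $v\le0$, $H(v)=1$ for $v\ge\alpha$, and
\begin{equation}
\label{eq:H}
H(v)=\min\left\{\chi_1^2\Bigl(\frac{v}{\alpha}\Bigr),\
\exp\left[-\frac{\alpha^2}{2\beta}\Bigl(\log\frac{\alpha}{v}-1+\frac{v}{\alpha}\Bigr)\right]\right\},
\qquad 0<v<\alpha.
\end{equation}
Both $G$ and $H$ depend only on $\alpha$ and $\beta$. With $x=\theta^{-2}$, set
\begin{equation}
\label{eq:B}
B_\theta(\alpha,\beta)=\int_0^x p(z)\int_0^{x-z}H(v)\,G'(x-z-v)\,\rmd v\,\rmd z.
\end{equation}

\begin{theorem}
\label{th:main}
For every nonzero $A\in\rset^{m\times n}$ and every $\theta>1$, the probability $P=\prob{\counter(\theta,X)\le\norm{A}}$ satisfies
\begin{itemize}
\item[\textup{(i)}] $P=0$ if $\rho=1$;
\item[\textup{(ii)}] $P\le B_\theta(\alpha,\beta)$ if $\rho>1$;
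\item[\textup{(iii)}] $P\le\chi_4^2(\theta^{-2})$ if $\rho\ge6$.
\end{itemize}
In particular,
\begin{equation}
\label{eq:g}
P\le g(\theta,\rho):=
\begin{cases}
0, & \rho=1,\\[2pt]
\displaystyle\sup_{0<\beta\le(\rho-1)\min\{\rho-1,1\}}B_\theta(\rho-1,\beta), & 1<\rho<7,\\[12pt]
\chi_4^2(\theta^{-2}), & \rho\ge7.
\end{cases}
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.3]{nrrs}, which consists of \eqref{eq:g} and of (ii) for $1<\rho<7$.

\begin{proof}
We use \eqref{eq:reduction} in each case.

(i) If $\rho=1$, then $Q=1>x$ almost surely.

(ii) Apply Lemma~\ref{lem:chi} with $S=R/\alpha$, $k=\alpha^2/\beta$ and $t=v/\alpha$. Its two bounds are the two entries of the minimum in \eqref{eq:H}. Hence $\prob{R\le v}\le H(v)$ for $0<v<\alpha$, and this is trivial for other $v$. By Lemma~\ref{lem:power}, independence and $G'\ge0$,
\[
P\le\PE\,G(x-Z-R)=\int_0^xG'(t)\,\prob{R\le x-Z-t}\,\rmd t
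\le\PE\int_0^xG'(t)\,H(x-Z-t)\,\rmd t.
\]
Since $Z$ has density $p$ and $H$ vanishes on $(-\infty,0]$, the substitution $v=x-Z-t$ turns the right-hand side into \eqref{eq:B}.

(iii) The weights of $S=(Z+R)/\rho$ sum to one and are at most $1/6$, so Lemma~\ref{lem:chi}(b) applies with $k=6$. Using $Q\ge0$, $x<1$ and $e/6<1/2$, we get
\[
P\le\prob{S\le\frac{x}{6}}\le\Bigl(\frac{ex}{6}\Bigr)^3e^{-x/2}
\le\frac{x^2}{8}\,e^{-x/2}\le\int_0^x\frac{u}{4}\,e^{-u/2}\,\rmd u=\chi_4^2(x).
\]

Finally, \eqref{eq:g} follows from (i)--(iii) and $0<\beta\le\alpha M$.
\end{proof}

\begin{remark}
The restriction $t\le1$ in Lemma~\ref{lem:chi}(a) enters only through $(1-S)\psi_j(S)\ge0$, and it cannot be relaxed. Fix $\lambda_1\in(0,1)$, take the other weights equal, and let $N\to\infty$. Then $S\to\lambda_1\xi_1^2+1-\lambda_1$ in probability. For every $t>1$, it follows that $\prob{S\le t}\to\chi_1^2(1+(t-1)/\lambda_1)>\chi_1^2(t)$.
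\end{remark}

\section{Practical usage of Theorem~\ref{th:main}}
\label{sec:practical}

Taking the worst case over $\rho$ in Theorem~\ref{th:main} gives the calibration rule of \cite[Corollary~4.1]{nrrs}, with a shorter interval to search.

\begin{corollary}
Let $\delta\in(0,1)$ and $\theta>1$ satisfy
\[
\max\Bigl\{\chi_4^2(\theta^{-2}),\ \sup_{1<\rho<6}g(\theta,\rho)\Bigr\}\le\delta.
\]
Then $\prob{\counter(\theta,X)\le\norm{A}}\le\delta$ for every nonzero matrix $A$.
\end{corollary}

Every $\theta$ that meets the condition in \cite{nrrs} also meets this one. We have not repeated the numerical maximization reported there.

\section{Conclusion}
\label{sec:conclusion}

The Counterbalance bound follows from Gaussian integration by parts and the inequalities of Jensen, Cauchy--Schwarz and Markov. The contraction \eqref{eq:contraction} takes the place of the extremal theory of Gaussian quadratic forms, and one Chernoff bound serves both moderate and large stable ranks.

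\end{document}
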